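# *One Bit, Well Placed:* Optimal Error Decay for Binary Back-Projection in 1-bit Compressive Sensing

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Feuillen, Davies, Vandendorpe and Jacques recover a sparse signal from $m$ dithered 1-bit measurements by one product with a binary matrix followed by hard thresholding, with an error $O(m^{-1/2})$. We keep their sensor and their decoder, and change the offline choice of the matrix bits, which may now depend on the dither of the sensor. Uniformly over $s$-sparse complex signals and up to logarithms, the error due to quantization then decays like $m^{-1}$ for Fourier sensing with repeated rows, like $m^{-3/4}$ for Fourier sensing on a refined time grid, and like $m^{-1/2-1/(4s)}$ for every sensing matrix. The binary back-projection thus outperforms the usual full-precision one. We also prove that no choice of binary matrix improves any of these three exponents.

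## 1 Introduction

Compressive Sensing (CS) estimates sparse signals from few linear measurements, typically under the restricted isometry property (RIP) [2]. Its 1-bit version keeps only the signs of these measurements [3]. Xu and Jacques showed that, when a random dither precedes the quantizer, projected back-projection (PBP) has a quantization error of order $m^{-1/2}$ for every RIP matrix [4]. Feuillen *et al.* obtained the same decay after also binarizing the back-projection matrix with an independent dither [1] (see also [5]). In their algorithm, QPBPQ, the matrix product needs only XOR gates and counters.

In this paper we determine how fast the error of this decoder can decay. The rate $m^{-1/2}$ comes from choosing the matrix bits independently of the sensor's dither. In a uniform guarantee that dither is drawn once and serves for all signals. If it is recorded, the matrix bits can be chosen to cancel the rounding errors of the matrix and of the measurements together. The storage and the run-time operations are unchanged.

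Later studies of regression with 1-bit covariates and responses also obtain the rate $m^{-1/2}$, up to logarithms [6, 7]. Faster rates are known with other resources. Iterative decoders that apply the exact sensing matrix reach about $s/m$ for Gaussian or sub-Gaussian matrices [8, 9]. Adaptive thresholds or noise shaping give exponential decay by adding feedback to the sensor [10, 11]. To our knowledge, no rate beyond $m^{-1/2}$ was known for the sensor and decoder of [1].

Our binarization is a variant of the self-balancing walk of Alweiss, Liu and Sawhney [12], and is close to the neural network quantizer of Zhang and Saab [13]. Feedback against sampling fluctuations, with dyadic features, appears in online thinning [14, 15, 16]. Our analysis uses the classical loss bound for the least-mean-squares (LMS) filter [17]. Exponents of the form $\frac12+\frac1{2D}$ are familiar from half-space discrepancy [18] and from shallow networks with freely chosen neurons [19]. Our main lower bound follows Roth's test-function method [18].

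We make three contributions. (*i*) We prove uniform bounds faster than $m^{-1/2}$ for every sensing matrix, reaching $m^{-1}$ for randomly oversampled Fourier matrices (Theorem 1). (*ii*) We show that iterating with a second binary matrix removes the bias of PBP and allows the rate $m^{-1}$ with $m\ll N$ (Corollary 1). (*iii*) We prove matching lower bounds for all binary matrices (Theorem 2), and show that unstructured matrices can benefit only from heavy oversampling (Proposition 1).

## 2 System Model & Reconstruction

Let $\Phi\in\mathbb C^{m\times N}$, with columns indexed by $0,\dots,N-1$, and let $1\le s\le N$. We say that $\Phi$ has the RIP$(k,\delta)$ if $|\frac1m\|\Phi x\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $k$-sparse $x$. We write $\|\cdot\|_\infty$ for the largest modulus of an entry, and $\|a\|_{(2s)}=\max_{|\mathcal T|\le2s}\|a_{\mathcal T}\|_2$. The letters $C,c$ denote positive universal constants whose values may vary.

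The dithered quantizer is $\mathcal Q_\alpha(t)=\alpha\lfloor(t+\xi)/\alpha\rfloor+\alpha/2$, with $\xi$ uniform on $[-\alpha/2,\alpha/2)$. It satisfies $\mathbb E\,\mathcal Q_\alpha(t)=t$. It acts on the real and imaginary parts of all entries with independent dithers. As in [1], the sensor returns $z(x)=\mathcal Q_\epsilon(\Phi x)$, and we denote its dither by $\xi\in\mathbb C^m$. The output is binary on
$$\mathcal K=\{x\in\mathbb C^N:\ \|x\|_0\le s,\ \|\Phi x\|_\infty\le\epsilon/2\}.$$
For a *binary* matrix $\Psi\in\frac\nu2\{\pm1\pm\mathsf i\}^{m\times N}$, the QPBPQ estimate is
$$\hat x=\tfrac1m\mathsf H_s\big(\Psi^*z(x)\big),\tag{1}$$
where $\mathsf H_s$ keeps $s$ entries of largest modulus.

The matrix $\Psi$ stands in for a back-projector $A\in\mathbb C^{m\times N}$. Let $\delta$ be such that $\|(\frac1mA^*\Phi x-x)_{\mathcal T}\|_2\le\delta\|x\|_2$ for all $s$-sparse $x$ and all $\mathcal T\supseteq\operatorname{supp}x$ with $|\mathcal T|\le2s$. For $A=\Phi$, the choice in [1], this follows from the RIP$(2s,\delta)$. If $\Phi$ has full column rank, the dual $A=\Phi(\frac1m\Phi^*\Phi)^{-1}$ gives $\delta=0$. The *quantization error* is
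$$\eta=\sup_{x\in\mathcal K}\tfrac1m\|\Psi^*z(x)-A^*\Phi x\|_{(2s)}.$$

If $\Psi$, binary or not, is independent of $\xi$, then given $\Psi$ the entry $\frac1m(\Psi^*z(x))_j$ has variance
$$m^{-2}\sum_i|\Psi_{ij}|^2\big(\epsilon^2/2-|(\Phi x)_i|^2\big)\ \ge\ \frac{\epsilon^2}{4m^2}\sum_i|\Psi_{ij}|^2 .$$
So neither the scheme of [1] nor the full-precision choice $\Psi=\Phi$ can beat $m^{-1/2}$.

**Balanced binarization.** Fix $L\ge\log(3mN)$ and $\mu=c_0/L$, where $c_0\le\frac12$ is a small universal constant. Attach to row $i$ a *feature vector* $b_i\in\mathbb R^n$ that is a function of $\xi_i$ alone and satisfies $\|b_i\|_2\le1$. For each column $j$, start from $\omega_0=0$ and compute, for $i=1,\dots,m$,
$$w_{ij}=A_{ij}-\mu\,b_i^T\omega_{i-1},\qquad \Psi_{ij}=\mathcal Q_\nu(w_{ij}),\qquad \omega_i=\omega_{i-1}+\Psi_{ij}b_i-A_{ij}\,\mathbb Eb_i.\tag{2}$$
Each call to $\mathcal Q_\nu$ uses a fresh dither. The state $\omega_i$ compares the chosen bits with the *expected* features, which is how the sensor's error gets corrected. The recursion is run once, before any signal is measured.

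## 3 Bound on Balanced QPBPQ

**Theorem 1.** *Let $\nu\ge4\|A\|_\infty$. In each case below there are features such that, with probability at least $1-Ce^{-L}$, the matrix $\Psi$ of (2) is binary,*
$$\|x-\hat x\|_2\le2\delta\|x\|_2+2\eta\qquad\text{for all }x\in\mathcal K,$$
*and $\eta$ obeys the stated bound.*

*(a) For every $\Phi$ and $A$,*
$$\eta\le C\epsilon\nu\,s^{9/4}L^{3/2}N^{1/4}\,m^{-\frac12-\frac1{4s}}.$$

*(b) Suppose that the rows split into $p$ classes, each of size at least $m/(2p)$, and that $\Phi$ and $A$ each have identical rows within a class. Suppose also that $\|Av\|_2^2\le\nu^2m\|v\|_2^2$ for all $2s$-sparse $v$. Then*
$$\eta\le C\epsilon\nu\,L^{5/2}\,\frac{\sqrt{sp}}{m}.$$

*(c) If $\Phi_{ij}=A_{ij}=e^{2\pi\mathsf i\,ij/m}$ and $m\ge N$, then one may take $\delta=0$, and*
$$\eta\le C\epsilon\nu\,s^{3/2}L^2N^{1/4}\,m^{-3/4}.$$

For example, draw $m\ge CNL$ rows independently from the $N\times N$ Fourier matrix with unimodular entries. With high probability, row $k$ occurs $m_k\in[\frac m{2N},\frac{2m}N]$ times for every $k$. Multiplying its copies by $m/(Nm_k)$ defines $A$ with $\delta=0$ and $\|A\|_\infty\le2$. Case (b) with $\nu=8$ then gives
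$$\sup_{x\in\mathcal K}\|x-\hat x\|_2\le C\epsilon L^{5/2}\sqrt{sN}/m .$$

Case (b) also applies, with $p=m$ and $A=\Phi$, to every RIP$(2s,\frac12)$ matrix. Up to logarithms it then gives the rate $\sqrt{s/m}$ announced in [1], where the proof sketch carries a further factor $\sqrt s$. Compared with [1], we require that $\xi$ be known when $\Psi$ is computed, and that $\nu$ be twice as large.

We turn to the proof. Let $x$ be $s$-sparse, $a\in\mathbb C^N$ and $\mathcal T=\operatorname{supp}x\cup\operatorname{supp}\mathsf H_s(a)$. Since $\mathsf H_s(a)$ is a best $s$-term approximation of $a_{\mathcal T}$,
$$\|x-\mathsf H_s(a)\|_2\le2\|(a-x)_{\mathcal T}\|_2.\tag{3}$$
This gives the first inequality of the theorem. It remains to show that $\Psi$ is binary and to bound $\eta$.

After rescaling $\Phi$ and $A$, we may assume $\epsilon=\nu=2$, so $\|A\|_\infty\le\frac12$. With $\operatorname{sign}0=1$, define for $y\in\mathbb C^m$
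$$q_i(y)=\operatorname{sign}\Re(y_i+\xi_i)+\mathsf i\operatorname{sign}\Im(y_i+\xi_i).$$
Then $z(x)=q(\Phi x)$ on $\mathcal K$, and $\mathbb Eq(y)=y$ whenever $|\Re y_i|,|\Im y_i|\le1$ for all $i$.

### 3.1 The error as a prediction residual

Let $f_i$ be a bounded complex function of $\xi_i$, for $i=1,\dots,m$. Run an LMS filter *backwards* through the rows:
$$g_m=0,\qquad X_i=f_i-b_i^Tg_i,\qquad g_{i-1}=g_i+\mu X_ib_i .$$
Let $\mathbb E_i$ be the expectation given $\xi_{i+1},\dots,\xi_m$. These variables determine $g_i$, so $\mathbb E_iX_i=\mathbb Ef_i-(\mathbb Eb_i)^Tg_i$. For column $j$, (2) gives
$$\omega_i^*g_i-\omega_{i-1}^*g_{i-1}=\overline{\Psi_{ij}}(f_i-X_i)-\overline{A_{ij}}(\mathbb Ef_i-\mathbb E_iX_i)+\overline{(w_{ij}-A_{ij})}\,X_i .$$
The left side sums to zero over $i$. Hence, for every $v\in\mathbb C^N$,
$$v^*(\Psi^*f-A^*\mathbb Ef)=\underbrace{\sum_{i,j}\overline{v_j(\Psi_{ij}-w_{ij})}\,X_i}_{Z_1}+\underbrace{\sum_i\overline{(Av)_i}\,(X_i-\mathbb E_iX_i)}_{Z_2}.\tag{4}$$

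**Lemma 1.** *Fix $u\in\mathbb C^n$, $\alpha\in\mathbb C^m$ and a unit vector $v$. Put $r_i=f_i-b_i^Tu$, and let $R>0$ satisfy $|r_i|\le R$ for all $i$ and all values of $\xi_i$. Let $\mathcal E$ be the event $\|u\|_2^2+\mu\sum_i|r_i|^2\le R^2$. For every $t>0$, each of the events*
$$\mathcal E\cap\big\{|Z_1|>CR\sqrt{t/\mu}\big\},\qquad \mathcal E\cap\Big\{\Big|\sum_i\alpha_i(X_i-\mathbb E_iX_i)\Big|>CR\|\alpha\|_\infty\big(\sqrt{t/\mu}+t\big)\Big\}$$
*has probability at most $4e^{-t}$.*

*Proof.* Since $b_i^T(u-g_i)=X_i-r_i$ and $\mu\le\frac12$,
$$\|u-g_{i-1}\|_2^2-\|u-g_i\|_2^2\le-2\mu\Re\big(\overline{X_i}(X_i-r_i)\big)+\mu^2|X_i|^2\le-\tfrac\mu2|X_i|^2+\mu|r_i|^2 .$$
On $\mathcal E$ we therefore have
$$\max_i\|u-g_i\|_2\le R,\qquad\sum_i|X_i|^2\le2R^2/\mu.\tag{5}$$
Given $\xi$, the $X_i$ are constants. The errors $\Psi_{ij}-w_{ij}$, listed column by column, are then martingale differences whose real and imaginary parts are bounded by $2$. Azuma's inequality and (5) prove the first claim.

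For the second, assume $\alpha\neq0$ and set $Y_i=\Re(\alpha_iX_i)\,\mathbf 1\{\|u-g_i\|_2\le R\}$. Then $|Y_i|\le2R\|\alpha\|_\infty$. Let $\lambda=\min(\frac14,\sqrt{\mu t})/(R\|\alpha\|_\infty)$. The inequality $e^{y-y^2}\le1+y$, valid for $|y|\le\frac12$, yields
$$\mathbb E_i\exp\big(\lambda(Y_i-\mathbb E_iY_i)-\lambda^2Y_i^2\big)\le(1+\lambda\mathbb E_iY_i)e^{-\lambda\mathbb E_iY_i}\le1 .$$
The product of these exponentials thus has mean at most one. With probability at least $1-e^{-t}$,
$$\sum_i(Y_i-\mathbb E_iY_i)\le\lambda\sum_iY_i^2+t/\lambda .$$
The indicator in $Y_i$ factors out of $\mathbb E_i$ and equals one on $\mathcal E$. On $\mathcal E$, the right side is at most $R\|\alpha\|_\infty(3\sqrt{t/\mu}+4t)$ by (5). Apply this to $\pm\alpha$ and $\pm\mathsf i\alpha$. ∎

**The matrix is binary.** Fix an entry $(k,j)$ and condition on $\xi_k$. Apply (4) and Lemma 1 to the first $k-1$ rows, with $u=b_k$, $f_i=b_i^Tu$, $R=1$, $t=2L$, and $v$ the $j$-th canonical vector $e_j$. The left side of (4) is then $\omega_{k-1}^*b_k$. With probability at least $1-8e^{-2L}$,
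$$\mu|b_k^T\omega_{k-1}|\le C(\sqrt{c_0}+c_0)\le\tfrac12,$$
where the last inequality fixes $c_0$. Thus $|w_{kj}|\le1$ and $\Psi_{kj}\in\{\pm1\pm\mathsf i\}$. A union bound over the $mN$ entries costs at most $3e^{-L}$.

### 3.2 Reduction to finitely many signals

Choose $h=2^{1-J}\in(\frac12e^{-4L},e^{-4L}]$ with $J$ an integer, so that $J\le CL$. Let $G=h\mathbb Z\cap[-1,1]$. In cases (a) and (c), regard each row as its own class.

**Lemma 2.** *There is a deterministic set $\mathcal N\subset(G+\mathsf iG)^m$, with $\log|\mathcal N|\le CsL$, whose elements are constant on classes and lie within $\ell_\infty$-distance $2h$ of $\Phi\mathcal K$. With probability at least $1-2e^{-L}$, every $y\in\Phi\mathcal K$ admits $y'\in\mathcal N$ with $q(y')=q(y)$ and $\|y-y'\|_\infty\le2h$.*

*Proof.* Round the $2m$ real coordinates of $y\in\Phi\mathcal K$ down to $G$, and call the result $y^0$. It is determined by the position of $y$ relative to $2m|G|$ half-spaces. Since $y$ lies in one of $\binom Ns$ real subspaces of dimension at most $2s$, the vector $y^0$ takes at most $N^s(2m|G|+1)^{2s}\le e^{CsL}$ values.

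Each real coordinate has a threshold, $-\Re\xi_i$ or $-\Im\xi_i$. Call the coordinate *critical* for $y^0$ if its threshold lies in $(\gamma,\gamma+h]$, where $\gamma$ is the corresponding coordinate of $y^0$. A fixed $y^0$ has at least $n_0$ critical coordinates with probability at most $(mh)^{n_0}\le e^{-3Ln_0}$. For $n_0=Cs$, with probability at least $1-e^{-L}$ this happens for no $y^0$. Also, with probability at least $1-2m^2h\ge1-e^{-L}$, no two thresholds are within $h$ of each other.

Assume both events, and consider the real or imaginary part of $y$ on one class. If rounding it down changes a bit, then one of its coordinates is critical, and rounding it up changes no bit. So we may let $\mathcal N$ consist of the vectors of $(G+\mathsf iG)^m$ obtained from some $y^0$ by raising at most $n_0$ of these real class values by $h$. Then $|\mathcal N|\le e^{CsL}(2m+1)^{n_0}$. ∎

Standard $\frac12$-nets give a set $\mathcal V$ of at most $N^{2s}5^{4s}$ unit $2s$-sparse vectors such that $\|a\|_{(2s)}\le2\max_{v\in\mathcal V}|v^*a|$ for all $a$. Moreover $\|A^*(y-y')\|_{(2s)}\le\sqrt{2s}\,mh\le1$. On the event of Lemma 2, it follows that
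$$m\eta\le1+2\max_{y\in\mathcal N,\,v\in\mathcal V}\big|v^*(\Psi^*q(y)-A^*y)\big|.\tag{6}$$
From now on we use (4) with $f=q(y)$, and fix $t=CsL\ge L+\log(|\mathcal N||\mathcal V|)$.

Suppose that each $y\in\mathcal N$ admits deterministic $y^\star\in\mathbb C^m$ and $u\in\mathbb C^n$ with
$$\|y-y^\star\|_\infty\le\theta,\qquad\|u\|_2\le U,\qquad q_i(y^\star)=b_i^Tu\quad\text{for all }i\text{ and }\xi_i.\tag{7}$$
The $2m$ bits of $q(y)$ and $q(y^\star)$ disagree independently, each with probability at most $\theta/2$. By Chernoff's bound, at most $2\theta m+t$ of them disagree, except with probability $e^{-t}$. In that case $\mathcal E$ holds with $R^2=U^2+4\mu(2\theta m+t)+8$. Since $\|Av\|_\infty\le\sqrt s$, Lemma 1 and a union bound in (6) give, with probability at least $1-Ce^{-L}$,
$$m\eta\le Cs^{3/2}L\,\big(U+\sqrt{\theta m}+\sqrt s\big).\tag{8}$$

### 3.3 Choice of the features

**Case (a).** Put $d=2s$. For each support $S$ of size $s$, choose an Auerbach basis of the real normed space $(\Phi\mathbb C^S,\|\cdot\|_\infty)$. This is a basis of unit vectors in which every point of the unit ball has coordinates in $[-1,1]$. Pad it with zero vectors to get a linear map $\Lambda_S:\mathbb R^d\to\mathbb C^m$.

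Let $M\ge1$ be a power of two. For $0\le l\le\log_2M$, consider the grid $(2^{-l}\mathbb Z\cap[-1,1])^d$, whose edges join neighbours along an axis. The features of row $i$ are the real and imaginary parts of $q_i(0)$ and of the increments of $q_i\circ\Lambda_S$ along all edges, for all $l$ and $S$. They are divided by a normalizing constant $B$.

Grid $l$ has at most $d(3\cdot2^l)^{d-1}$ axis-parallel lines. On each line, the real and imaginary parts of $q_i\circ\Lambda_S$ are monotone, so each jumps at most once, by $2$. Summing over $l$ and $S$ shows that $\|b_i\|_2\le1$ for
$$B^2=17d\binom Ns(3M)^{d-1}.$$

Each $y\in\mathcal N$ is within $2h$ of some $\Lambda_S\gamma$ with $\gamma\in[-1,1]^d$. Truncate $\gamma$ towards zero on the successive grids. This gives a path from $0$, with at most $d$ edges per level, to a point $\gamma^\star$ with $\|\gamma-\gamma^\star\|_\infty\le1/M$. Summing the increments along the path proves (7) with
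$$y^\star=\Lambda_S\gamma^\star,\qquad\theta=d/M+2h,\qquad U^2=2\big(1+d\log_2(2M)\big)B^2 .$$

Take the largest $M$ with $\binom Ns(3M)^d\le m$. Then $M\le m$ and $U^2\le Cs^2Lm/M$. By (8) and maximality,
$$m\eta\le Cs^{5/2}L^{3/2}\sqrt{m/M},\qquad \binom Ns(6M)^d>m.\tag{9}$$
If no such $M$ exists, keep only the two features from $q_i(0)$, with $B=\sqrt2$. Then (7) holds with $y^\star=0$, $\theta=1$ and $U=2$, so (9) holds with $M=\frac12$. In both situations $1/M\le6(eN/s)^{1/2}m^{-1/(2s)}$, which proves (a).

**Dyadic features.** For the other two cases, split the rows into $p$ groups and reserve a separate block of feature coordinates for each group. In the block of its group, $b_i$ lists $\mathbf 1_I(\Re\xi_i)$ and $\mathbf 1_I(\Im\xi_i)$, divided by $\sqrt{2(J+1)}$. Here $I$ runs over the half-open dyadic subintervals of $[-1,1)$ of length at least $h$. Thus $\|b_i\|_2=1$.

For $\gamma\in G$, the interval $[-1,1)$ splits into at most $J+1$ such intervals on which $\operatorname{sign}(\gamma+\cdot)$ is constant. Consequently, if $y\in(G+\mathsf iG)^m$ is constant on groups, there is $u$ with
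$$q_i(y)=b_i^Tu\ \text{ for all } i\text{ and }\xi_i,\qquad\text{each block of $u$ having norm at most }2(J+1).\tag{10}$$
Each $b_i$ has $O(L)$ nonzero entries and $\mathbb Eb_i$ is common to a group, so (2) can be run in $O(mNL)$ arithmetic operations.

**Case (b).** Use the classes as groups. By (10), Lemma 1 applies with $r_i=0$ and $R=2(J+1)\sqrt p$. It gives $|Z_1|\le CL^2\sqrt{sp}$, except with probability $4e^{-t}$.

The backward recursion decouples over the blocks. Hence $Z_2=\sum_{k=1}^p\alpha_k\Delta_k(\gamma_k)$, where $\alpha_k$ and $\gamma_k$ are the values of $\overline{Av}$ and $y$ on class $k$, and $\Delta_k(\gamma_k)$ is the sum of $X_i-\mathbb E_iX_i$ over that class. Each $\Delta_k(\gamma)$ has mean zero and depends only on $\gamma$ and on the dithers of class $k$. The hypotheses give
$$\sum_k|\alpha_k|^2\le\frac{2p}m\|Av\|_2^2\le8p .$$
Lemma 1, applied to class $k$ alone, shows that
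$$\mathbb P\big(|\Delta_k(\gamma)|>CL(\sqrt{\tau L}+\tau)\big)\le4e^{-\tau}\qquad(\tau>0,\ \gamma\in G+\mathsf iG).$$
It follows that $\mathbb E|\Delta_k(\gamma)|^2\le CL^3$. Since $|G|\le e^{CL}$, it also follows that the event $\mathcal G_k=\{\max_\gamma|\Delta_k(\gamma)|\le CL^2\}$ fails with probability at most $e^{-2L}$. These events do not depend on $y$ or $v$, and all of them hold with probability at least $1-e^{-L}$.

The variables $\Delta_k(\gamma_k)\mathbf 1_{\mathcal G_k}$ are independent and bounded by $CL^2$. By Cauchy–Schwarz, their means have modulus at most $CL^{3/2}e^{-L}$. Hoeffding's inequality gives, except with probability $4e^{-t}$,
$$\Big|\sum_k\alpha_k\Delta_k(\gamma_k)\mathbf 1_{\mathcal G_k}\Big|\le CL^2\sqrt{pt}+CpL^{3/2}e^{-L}\le CL^{5/2}\sqrt{sp}.$$
A union bound in (6) proves (b).

**Case (c).** Every $y\in\Phi\mathcal K$ satisfies $|y_{i+1}-y_i|\le4\pi N/m$. This is trivial if $m<2\pi N$. Otherwise, write $y_i=P(i/m)$ for a trigonometric polynomial $P$ of degree less than $N$. Bernstein's inequality $\|P'\|_\infty\le2\pi N\|P\|_\infty$ gives $\|P\|_\infty\le1+\frac{\pi N}m\|P\|_\infty$. Hence $\|P\|_\infty\le2$, and the claim follows.

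Form $p\le2\sqrt{mN}$ groups of at most $\lceil\sqrt{m/N}\rceil$ consecutive rows. For $y\in\mathcal N$, let $y^\star$ repeat on each group the first entry of $y$ in that group. By (10), condition (7) holds with $\theta=4\pi\sqrt{N/m}+4h$ and $U=CL(mN)^{1/4}$. Now (8) proves (c), and Theorem 1 is established. ∎

### 3.4 Removing the bias

The term $2\delta\|x\|_2$ is already present in unquantized PBP. Iterative hard thresholding [20] removes it. We run it with two quantized matrices, as is done in [21].

**Corollary 1.** *Let $A=\Phi$ have the RIP$(3s,\frac18)$, let $\epsilon\ge2\sqrt s\|\Phi\|_\infty$, and suppose $\eta\le\frac18$. Let $\Psi'$ be the binary matrix with columns $z(\sqrt s\,e_j)/\sqrt s$. For every $s$-sparse $x$ with $\|x\|_2\le1$, the iterates*
$$x^0=0,\qquad x^{k+1}=\mathsf H_s\big(x^k+\tfrac1m\Psi^*(z(x)-\Psi'x^k)\big)$$
*satisfy $\|x^k-x\|_2\le2^{-k}+8\eta$.*

*Proof.* The set $\mathcal K$ contains $x$ and all $\sqrt s\,e_j$. Therefore
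$$\tfrac1m\|(\Psi^*\Psi'-\Phi^*\Phi)x^k\|_{(2s)}\le\eta\|x^k\|_1/\sqrt s\le\eta(1+\|x^k-x\|_2).$$
By (3) and the RIP,
$$\|x^{k+1}-x\|_2\le\tfrac14\|x^k-x\|_2+2\eta+2\eta(1+\|x^k-x\|_2)\le\tfrac12\|x^k-x\|_2+4\eta.\qquad∎$$

Thus the rate of Theorem 1(a) holds for the total error of the iteration, for every such RIP matrix. For a compressive example, $p=s\,\mathrm{polylog}\,N$ random Fourier rows have the required RIP with high probability [2]. Repeating each of them $m/p$ times gives, by Theorem 1(b), an error $\epsilon s/m$ up to logarithms, also when $m\ll N$.

## 4 Lower Bounds

We return to the decoder (1) and write
$$E(\Psi)=\sup\{\|x-\hat x\|_2:\ x\in\mathcal K,\ \|x\|_2\le1\}.$$
Both $\nu$ and $\Psi$ may now depend arbitrarily on $\Phi$ and $\xi$.

**Theorem 2.** *Fix $N\ge2$, $s$ and $\epsilon$. There are $m_0,c'>0$, depending only on these parameters, with the following property. In each case below, if $m\ge m_0$, then with probability at least $\frac12$ the bound holds for all $\nu>0$ and all binary $\Psi$.*

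*(a) If the entries of $\Phi$ are independent and uniform on $\{\zeta\in\mathbb C:\frac12\le|\zeta|^2\le\frac32\}$, then $E(\Psi)\ge c'm^{-\frac12-\frac1{4s}}$.*

*(b) If $\Phi$ consists of rows of the $N\times N$ Fourier matrix, each used at most $2m/N$ times, then $E(\Psi)\ge c'/m$. Moreover, $E(\Psi)\ge\min\{c',\,c\,\epsilon\nu\sqrt{sN}/m\}$ with $c$ universal.*

*(c) If $\Phi_{ij}=e^{2\pi\mathsf i\,ij/m}$, then $E(\Psi)\ge c'm^{-3/4}$.*

In (a), $\frac1m\Phi^*\Phi$ tends to the identity, so with probability tending to one the dual $A$ has $\delta=0$ and $\|A\|_\infty\le2$. All three exponents of Theorem 1 are therefore optimal. In (b), the dependence on $s$, $N$, $\epsilon$ and $\nu$ is also optimal for large $m$, up to logarithms.

*Proof.* Set $D=2s$, $1$ and $2$ in cases (a), (b) and (c), respectively. Constants in $O(\cdot)$ depend only on $N,s,\epsilon$.

*Setting.* Fix a support $S\ni1$ of size $s$ and identify $\mathbb C^S$ with $\mathbb R^{2s}$. The bits of $z(x)$ are $\operatorname{sign}\lambda_k(x)$ for $k\le2m$, where $\lambda_k(x)=\langle a_k,x\rangle+\tau_k$. The $\tau_k$ are independent and uniform on $[-1,1)$. The normals $a_k$ are the vectors $\frac2\epsilon\overline{\Phi_{i,S}}$ and $\frac{2\mathsf i}\epsilon\overline{\Phi_{i,S}}$, whose norms are bounded above and below.

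Choose a ball $\mathcal B\subset\mathbb C^S$ and $\kappa>0$, depending only on $s$ and $\epsilon$, such that on $\mathcal B$
$$\|x\|_2\le1,\qquad\|\Phi x\|_\infty\le\epsilon/4,\qquad\min_{j\in S}|x_j|\ge\kappa .$$
Fix a smooth probability density $\chi$ compactly supported in $\mathcal B$, and write $[f,g]=\int fg\,\chi$.

Take $W\in C_c^\infty(-1,1)$ with $W^{(D)}(0)=-1$ and put $\varphi=W^{(D+1)}$, so that $\int\varphi\operatorname{sign}=2$. For a scale $T\ge2$ chosen below, let $\varphi_k=\varphi(T\lambda_k)$. On $\mathcal B$, this function vanishes outside the slab $P_k=\{x\in\mathcal B:|\lambda_k(x)|\le1/T\}$, which has volume $O(1/T)$. Integrating by parts $D+1$ times along $a_k$ gives
$$|[\varphi_k,1]|+|[\varphi_k,\Re x_j]|=O(T^{-D-2}).\tag{11}$$

*Cross terms.* For $k\ne l$, let $\alpha_{kl}$ be the sine of the angle between $a_k$ and $a_l$, and set
$$\beta_{kl}=\max\big\{|[\varphi_k,\operatorname{sign}\lambda_l]|,\ |[\varphi_k,\varphi_l]|\big\}.$$
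There is a unit vector $e\perp a_l$ with $\langle a_k,e\rangle=\|a_k\|_2\alpha_{kl}$, and functions of $\lambda_l$ are constant along $e$. Integrating by parts $D+1$ times along $e$ when $T\alpha_{kl}\ge1$, and using the volume of $P_k$ otherwise, we get
$$\beta_{kl}=O\big(T^{-1}(1+T\alpha_{kl})^{-D-1}\big).\tag{12}$$
If $P_k\cap P_l=\emptyset$, then $\varphi_k\varphi_l=0$ on $\mathcal B$, and $\operatorname{sign}\lambda_l$ is constant on the convex set $P_k$. In that case $\beta_{kl}=O(T^{-D-2})$ by (11). The form $\langle a_l,\cdot\rangle$ varies by $O(\alpha_{kl}+1/T)$ on $P_k$, so given $\tau_k$ the slabs meet with probability $O(\alpha_{kl}+1/T)$. Hence
$$\mathbb E_\tau\beta_{kl}=O\big(T^{-2}(1+T\alpha_{kl})^{-D}\big).\tag{13}$$

We claim that, for large $m$ and a suitable $T$ proportional to $m^{1/D}$,
$$\mathbb E\sum_{k\ne l}\beta_{kl}\le\frac m{32T}.\tag{14}$$

In cases (a) and (c), for each $k$ and each $\alpha\ge1/m$, the expected number of $l\ne k$ with $\alpha_{kl}\le\alpha$ is $O(m\alpha^{D-1})$. In (a), this holds because the normals of other rows are independent of $a_k$ and have a bounded, compactly supported density in $\mathbb R^D$, while the two normals of one row are orthogonal. In (c), project the normals on the complex coordinate $j=1$. The projections form two regular $m$-gons, and $\alpha_{kl}$ is at least $s^{-1/2}$ times the sine of the angle between the projections. For $T\le m$, summing (13) over dyadic ranges of $\alpha_{kl}$ then bounds the left side of (14) by $O(m^2T^{-D-1})$. So (14) holds for $T=C'm^{1/D}$, with $C'=C'(N,s,\epsilon)$ large.

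In case (b), the coordinate $j=1$ shows that at most $8m/N$ normals are parallel to a given $a_k$, and these equal $\pm a_k$. For such a pair, the slabs meet with probability at most $2/T$ given $\tau_k$. Also $\beta_{kl}\le C[|\varphi_k|,1]$, and this bound has mean at most $C/T$. Thus $\mathbb E\beta_{kl}\le CT^{-2}+O(T^{-3})$. For non-parallel pairs, $\alpha_{kl}$ is bounded below in terms of $N$ and $s$, so $\beta_{kl}=O(T^{-3})$ by (12). The total is at most
$$\frac{Cm^2}{NT^2}+O(m^2T^{-3}).$$
This proves (14) for large $m$, with $T=C'm/N$ and $C'$ universal.

*Diagonal terms.* Since $|\langle a_k,x\rangle|\le\frac12$ on $\mathcal B$,
$$\mathbb E_\tau[\varphi_k,\operatorname{sign}\lambda_k]=\frac1T,\qquad\mathbb E_\tau[\varphi_k,\varphi_k]=\frac1{2T}\int\varphi^2 .$$
Given $\Phi$, the variables $[\varphi_k,\operatorname{sign}\lambda_k]$ are independent and of size $O(1/T)$. By Chebyshev's and Markov's inequalities, with probability at least $\frac34-O(1/m)$,
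$$\sum_k[\varphi_k,\operatorname{sign}\lambda_k]\ge\frac mT,\qquad\sum_k[\varphi_k,\varphi_k]\le\frac{8m}T\int\varphi^2,\qquad\sum_{k\ne l}\beta_{kl}\le\frac m{4T}.\tag{15}$$
This event does not involve $\Psi$.

*The test function.* Assume (15). If $E(\Psi)\ge\kappa/2$, we are done. Otherwise $\hat x$ has support $S$ for all $x\in\mathcal B$, and $\kappa/2\le|\hat x_j|\le\epsilon\nu/2$ shows that $\epsilon\nu\ge\kappa$. For each $j\in S$, column $j$ of $\Psi$ supplies signs $\sigma_k$ such that, on $\mathcal B$,
$$\Re(\hat x_j-x_j)=\frac{\epsilon\nu}{4m}F(x),\qquad F=\sum_k\sigma_k\operatorname{sign}\lambda_k-\frac{4m}{\epsilon\nu}\Re x_j .$$
Let $\Gamma=\sum_k\sigma_k\varphi_k$. By (11) and (15), for large $m$,
$$[F,\Gamma]\ge\frac{3m}{4T}-O(m^2T^{-D-2})\ge\frac m{2T},\qquad[\Gamma,\Gamma]\le\Big(1+8\int\varphi^2\Big)\frac mT .$$
Cauchy–Schwarz gives $[F,F]\ge c_Dm/T$, where $c_D>0$ depends only on $D$. Summing over $j\in S$, we obtain
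$$E(\Psi)^2\ge\frac{c_D}{16}\,\frac{\epsilon^2\nu^2s}{mT}.$$
The chosen values of $T$, together with $\epsilon\nu\ge\kappa$, give all the stated bounds. ∎

For Fourier matrices, Theorem 1(b) improves on $m^{-1/2}$ once $m$ exceeds $N$ by logarithmic factors. The gain in Theorem 1(a) appears only after $m$ exceeds $\binom Ns$. For unstructured matrices, a delay of order $N^{\Omega(s)}$ cannot be avoided.

**Proposition 1.** *Let $\Phi$ have independent uniform $\pm1$ entries. Let $s\ge2$, $n=\lfloor\frac{N-1}{s-1}\rfloor$ and $L=\log(3mN)$. There are $m_0,c'>0$, depending only on $s$ and $\epsilon$, such that if*
$$m_0\le m\le\tfrac12\big(n/(6L)\big)^{(s-1)/2},$$
*then with probability at least $\frac12$, $E(\Psi)\ge c'm^{-1/2}$ for all $\nu>0$ and all binary $\Psi$.*

*Proof.* Choose $s-1$ disjoint blocks of $n$ columns that avoid column $0$, and put $\rho=\min(1,\epsilon/2)/s$. Consider the signals $x=\rho(e_0+\sum_{r=1}^{s-1}\sigma_re_{j_r})$, where $\sigma_r=\pm1$ and $j_r$ lies in block $r$. They belong to $\mathcal K$ and have norm at most one. As above, we may assume $E(\Psi)<\rho/2$. Then coordinate $0$ survives the thresholding, and $\epsilon\nu\ge\rho$.

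The imaginary bits do not depend on $x$. Averaging $(\hat x_0-\rho)\prod_r\sigma_r$ over the signs therefore gives
$$\frac\epsilon{2m}\sum_i\overline{\Psi_{i0}}\,\gamma_i\prod_r\Phi_{ij_r},\qquad\gamma_i=\mathbb E_\sigma\Big[\prod_r\sigma_r\cdot\operatorname{sign}\Big(\rho\Phi_{i0}+\rho\sum_r\sigma_r+\Re\xi_i\Big)\Big].\tag{16}$$
This average has modulus at most $E(\Psi)$. With probability $2\rho/\epsilon$, independently over $i$, we have $-\Re\xi_i-\rho\Phi_{i0}\in(\rho(s-3),\rho(s-1)]$, and then $\gamma_i=2^{2-s}$. For $m\ge m_0$, at least $\rho m/\epsilon$ rows are of this kind with probability at least $\frac34$.

By Hoeffding's inequality, with probability at least $1-sm^2e^{-3L}\ge\frac34$, any two distinct rows have normalized inner product at most $\sqrt{6L/n}$ in modulus on every block. Under the uniform law of $(j_r)$, the $m$ functions $\prod_r\Phi_{ij_r}$ then have a Gram matrix with unit diagonal and off-diagonal entries of modulus at most $1/(2m)$. Its eigenvalues are at least $\frac12$. The mean square of the average in (16) is thus at least
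$$\frac{\epsilon^2\nu^2}{16m^2}\sum_i\gamma_i^2\ \ge\ \frac{c'^2}m.\qquad∎$$

## 5 Conclusion

A binary back-projection that is matched to the sensor's dither is more accurate, for large $m$, than both the independently binarized and the full-precision back-projection. Its optimal decay exponent is $1$ for repeated Fourier rows, $\frac34$ for a refined Fourier grid, and $\frac12+\frac1{4s}$ for general matrices. The price is that the dither must be fixed and known when the matrix is computed.

Our results concern noiseless measurements, and the exact logarithmic factors remain open, as does the dependence on $s$ in cases (a) and (c). It would also be useful to know whether the balancing can be carried out inside the butterfly factorization tested in [1].
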